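# A SUBEXPONENTIAL BOUND FOR THE DUAL METHOD OF MINIMAX QUADRATIC PROGRAMMING WITH A RANDOM LINEAR TERM

Claude

*Autonomous unpublished manuscript*

*Summary.* Lukšan proved that his dual method solves the quadratic subproblem of minimax approximation, with $n$ variables and $m$ functions, in finitely many steps. In the worst case the number of steps is exponential. We show that one random linear term in the objective makes it subexponential. If this term is Gaussian with standard deviation $\sigma$ and the gradients have diameter at most $D$, the unchanged method takes $O(n^2m^{\sqrt{6n}+3}\rho\ln(m\rho))$ steps in expectation, where $\rho=1+D/\sigma$. All other data are arbitrary but fixed in advance, and the bound depends neither on the positive definite matrix nor on the function values. Examples with $m=3n+1$ and $\rho=O(n^{3/2})$ require $2^{\Omega(\sqrt n)}$ expected steps.

*Keywords:* Minimax approximation, quadratic programming, dual active set method, smoothed analysis.

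*AMS Classification:* 65K05, 90C20, 68Q25.

## 1. INTRODUCTION

Recursive quadratic programming methods minimize the maximum of $m\ge2$ smooth functions on $\mathbb R^n$ by solving subproblems of the form

$$
\text{minimize } \tfrac12s^{T}Gs+z\quad\text{subject to}\quad l_i(s):=f_i+(a_i+w)^{T}s\le z,\quad i\in M. \tag{1.1}
$$

Here $M=\{1,\dots,m\}$, the $f_i$ and $a_i$ are function values and gradients, and $G$ is symmetric positive definite. The usual subproblem has $w=0$. A nonzero $w$ amounts to adding the linear term $w^Ts$ to its objective. With $A=[a_1,\dots,a_m]$, $H=G^{-1}$ and $e=[1,\dots,1]^T$, the dual problem is

$$
\text{minimize } \psi(u)=\tfrac12(Au+w)^TH(Au+w)-f^Tu\quad\text{subject to}\quad e^Tu=1,\ u\ge0. \tag{1.2}
$$

Lukšan [14, Algorithm 4.1] solves these problems by an active set method related to that of Goldfarb and Idnani [9]. Each major step inserts the most violated constraint and may delete several others. His main result [14, Theorem 4.1] is finite termination. Its proof shows that no active set recurs, which bounds the number of major steps by $m^{n+1}$.

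For $f=0$ and $G=\mathrm{Id}$ the method is Wolfe's minimum norm point algorithm [17]. De Loera, Haddock and Rademacher [5] found an exponential example for a different insertion rule, and Disser and Mosis [6] recently found one for the rule considered here. Thus no subexponential bound holds for all data.

The known upper bounds for such methods involve a prescribed accuracy [4], [13], a circuit imbalance [8], or numerical parameters such as the smallest positive component of a basic solution; see [11] for linear programs and [10] for extensions to certain quadratic programs. Random data need not make such parameters favourable: the condition measure used in [13] can be exponentially bad even for Gaussian points [15]. The polynomial bounds for randomly perturbed linear programs in [16], [3], [2] concern the shadow vertex rule, not the most violated constraint.

We leave the method unchanged, fix $G$, $f$ and $A$ arbitrarily, and let only $w$ be random. We call $w$ *$\sigma$-diffuse* if, for every $r\ge1$, its orthogonal projection onto every $r$-dimensional subspace has a density bounded by $\sigma^{-r}$. A Gaussian vector with any mean and covariance $\sigma^2\mathrm{Id}$ has this property. Let $\|a_i-a_j\|\le D$ for all $i,j$, in the Euclidean norm, and put $\rho=1+D/\sigma$. For $\sigma$-diffuse $w$ we prove that the expected number of major steps needed to solve (1.1) exactly is

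$$
O\big(n^2\,m^{\sqrt{6n}+3}\,\rho\ln(m\rho)\big). \tag{1.3}
$$

The exponent $n+1$ is thereby replaced by $O(\sqrt n)$. The bound holds from any starting active set with feasible multipliers. It involves neither the scale nor the conditioning of $G$, which is useful because in the minimax application $G$ comes from quasi-Newton updates. We know of no earlier subexponential bound for the dual method under these assumptions.

We also give examples with $m=3n+1$ and $\rho=O(n^{3/2})$ on which the method, started from a suitable single index, needs $2^{\Omega(\sqrt n)}$ expected steps. For these parameters the worst expected number of steps is therefore $\exp(n^{1/2+o(1)})$. A logarithmic factor in the exponent remains between the two bounds.

In Section 2 we bound the sum of the multipliers with which indices enter the active set. In Section 3 we show that many consecutive small entering multipliers confine $w$ to a set of small probability. Section 4 combines these facts to prove (1.3), and Section 5 contains the examples.

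Several ideas are borrowed. The estimate of the progress in one step follows Kitahara and Mizuno [11]. Lemma 2.2 uses the determinant potential familiar from online learning [1]. The plan of extracting independent small linear forms from a block of steps comes from the smoothed analysis of local search [7]. Lemma 4.1 is a version of the simulation of simplex pivots in [6], and the last stage of our example is a counter of Klee–Minty type [12].

## 2. ANALYSIS OF THE MAJOR STEP

In this section $w$ is fixed. Put $Q=A^THA$. For $e^Tu=1$ define

$$
s(u)=-H(Au+w),\qquad z(u)=\sum_i u_i\,l_i(s(u)),\qquad v_i(u)=z(u)-l_i(s(u)).
$$

Then $u^Tv(u)=0$, and $v(u)$ differs from $\nabla\psi(u)$ by a multiple of $e$. Hence, whenever $e^Tu=e^Tu'=1$,

$$
\psi(u')-\psi(u)=v(u)^Tu'+\tfrac12(u'-u)^TQ(u'-u). \tag{2.1}
$$

Let $\mu(u)=-\min_i v_i(u)$ be the largest violation. A feasible $u$ solves (1.2) if and only if $\mu(u)=0$, and then $(s(u),z(u))$ solves (1.1).

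We call a nonempty set $I\subset M$ *independent* if the $a_i$, $i\in I$, are affinely independent. In that case $|I|\le n+1$, and $\psi$ has a unique minimizer $u^I=u^I(w)$ subject to $e^Tu=1$ and $u_i=0$ for $i\notin I$. This minimizer is characterized by $v_i=0$ for $i\in I$, and it is an affine function of $w$. We call $I$ *basic* if moreover $u^I\ge0$. Every singleton is basic.

For an independent set $K$ and $k\notin K$, let $d(K)$ be the unique minimizer of $d^TQd$ among the vectors supported on $K\cup\{k\}$ with $d_k=1$ and $e^Td=0$. Denote the minimum by $c(K)$. It is positive exactly when $K\cup\{k\}$ is independent. For $d=d(K)$ the components $(Qd)_i$, $i\in K$, are all equal, and $(Qd)_k$ exceeds them by $c(K)$. Consequently, if the values $l_i(s(u))$, $i\in K$, are equal, they remain equal as $u$ moves along $d$, while

$$
\nu=l_k(s(u))-l_i(s(u)),\qquad i\in K,
$$

decreases at the rate $c(K)$.

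A *major step* starts from a basic set $I$ and an index $k$ with $v_k(u^I)<0$.

*Step 1.* Set $K:=I$ and $u:=u^I$.

*Step 2.* Move $u$ along $d(K)$ as far as the conditions $\nu\ge0$ and $u\ge0$ permit. If now $\nu=0$, finish with $I^+=K\cup\{k\}$.

*Step 3.* Delete from $K$ an index which blocked the move. If $K$ is now empty, finish with $I^+=\{k\}$. Otherwise return to Step 2.

This is the major step of [14, Algorithm 4.1]. Formulae (2.4), (2.13), (3.2) and (3.8) of that paper compute $d(K)$ in its nonsingular and singular cases.

**Lemma 2.1.** *The set $I^+$ is basic, the entering multiplier $\theta=u_k^{I^+}$ is positive, and*

$$
\psi(u^I)-\psi(u^{I^+})\ge\tfrac12\,\theta\,|v_k(u^I)|.
$$

Proof. Every move is finite, since $d(K)$ has a negative component, and every move starts with $\nu>0$. If the step finishes in Step 2, then $\nu$ has decreased during the last move. Hence $c(K)>0$, the set $I^+$ is independent, the final point is $u^{I^+}\ge0$, and $\theta>0$. If it finishes in Step 3, then $I^+=\{k\}$ and $\theta=1$.

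Parametrize the whole step by $\alpha=u_k\in[0,\theta]$. Then $d\psi/d\alpha=-\nu$. The function $\nu(\alpha)$ is continuous and nonnegative, with $\nu(0)=|v_k(u^I)|$. It is concave, because a deletion cannot decrease $c(K)$. Its integral is therefore at least $\theta\nu(0)/2$. □

**Definition 2.1.** *A run of length $T$ is a sequence of basic sets $I_0,\dots,I_T$ in which each $I_t$ arises from $I_{t-1}$ by a major step whose index $k$ satisfies $v_k\le-\mu/2<0$ at $u^{I_{t-1}}$. The entering multiplier of this step is denoted by $\theta_t$.*

Lukšan's algorithm produces a run with $|I_0|=1$ and $v_k=-\mu$ in every step. By Lemma 2.1 the sets of a run are distinct. A run which cannot be extended ends at a solution, so (1.2) has a solution $u^*$ belonging to a basic set.

**Lemma 2.2.** *Let $\delta\in(0,1]$ be a lower bound for all positive components of $u^I$, over all basic sets $I$. Then every run satisfies*

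$$
\sum_{t=1}^T\theta_t\le160\,m\ln(4m/\delta). \tag{2.2}
$$

Proof. Assume $T\ge1$. Write $u^t=u^{I_t}$, $\mu_t=\mu(u^t)$ and $g_t=\psi(u^t)-\psi(u^*)$. By (2.1), $g_t\le-v(u^t)^Tu^*\le\mu_t$. For $t<T$, Lemma 2.1 gives $g_t-g_{t+1}\ge\theta_{t+1}\mu_t/4>0$. Thus

$$
g_{t+1}\le(1-\theta_{t+1}/4)\,g_t,\qquad \mu_t\le4g_t/\delta. \tag{2.3}
$$

Put $t_1=0$, and let $t_{j+1}$ be the first $t<T$ with $g_t\le g_{t_j}/37$, as long as one exists. This defines $t_1,\dots,t_p$; put $t_{p+1}=T$. By (2.3), the sum of the $\theta_t$ over $t_j<t\le t_{j+1}$ is at most $4\ln37+1<16$. It remains to prove that $p\le10m\ln(4m/\delta)$.

For $j\le p$ write $\gamma_j=g_{t_j}$, $x_j=u^{t_j}-u^*$ and $v^j=v(u^{t_j})$. Let $U_j$ be the union of the supports of $u^*,u^{t_j},\dots,u^{t_p}$. If $u'$ is one of these vectors and $u'_k>0$, then (2.1) yields

$$
0\ge(v^j)^Tu'\ge u'_kv^j_k-\mu_{t_j}.
$$

Since also $v^j_k\ge-\mu_{t_j}$, we obtain $|v^j_k|\le\mu_{t_j}/\delta\le4\gamma_j/\delta^2$ for $k\in U_j$. Let $h_j$ equal $v^j/\gamma_j$ on $U_j$ and zero elsewhere. Then

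$$
\|h_j\|^2\le16m/\delta^4,\qquad h_j^Tx_j=-(v^j)^Tu^*/\gamma_j\ge1. \tag{2.4}
$$

Formula (2.1) at $u^*$ gives $\gamma_i=v(u^*)^Tx_i+\frac12x_i^TQx_i$, where both terms are nonnegative. For $i>j$ it follows that

$$
|h_j^Tx_i|=\frac{|v(u^*)^Tx_i+x_j^TQx_i|}{\gamma_j}\le\frac{\gamma_i+2\sqrt{\gamma_i\gamma_j}}{\gamma_j}\le3\cdot37^{-(i-j)/2}. \tag{2.5}
$$

Put $\eta=\delta^4/(64m)$ and $W_j=\eta\,\mathrm{Id}+\sum_{i=j+1}^px_ix_i^T$ for $0\le j\le p$. By (2.4) and (2.5), $h_j^TW_jh_j\le\frac14+\frac9{36}=\frac12$. The Cauchy–Schwarz inequality and $h_j^Tx_j\ge1$ give $x_j^TW_j^{-1}x_j\ge2$. Therefore

$$
\det W_{j-1}=(1+x_j^TW_j^{-1}x_j)\det W_j\ge3\det W_j.
$$

Since $\|x_i\|^2\le2$, comparison of the determinant with the trace gives $3^p\eta^m\le\det W_0\le(\eta+2p/m)^m$. With $y=p/m$ we obtain $3^y\le1+2y/\eta\le2^{y+1}/\eta$. Hence

$$
y\le\frac{\ln(128m/\delta^4)}{\ln(3/2)}\le10\ln(4m/\delta).\qquad\square
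$$

## 3. ANALYSIS OF SHORT STEPS

Even for random $w$, the number $\delta$ may be exponentially small. This does little harm inside the logarithm in (2.2), but we need a better lower estimate than $\delta$ for sufficiently many of the $\theta_t$.

**Definition 3.1.** *A chain of length $r\ge1$ consists of distinct indices $k_0,\dots,k_r$ and independent sets $J_1,\dots,J_r$ such that $k_0,\dots,k_p\in J_p$ for every $p$. Its size at $w$ is $\max_{1\le p\le r}|u^{J_p}_{k_p}(w)|$.*

Being a chain does not depend on $w$. The next estimate requires no conditioning assumption on the sets $J_p$ or on $G$.

**Lemma 3.1.** *If $w$ is $\sigma$-diffuse, a given chain of length $r$ has size at most $\varepsilon$ with probability at most $(2\varepsilon D/\sigma)^r$.*

Proof. Let $J$ be independent, let $j,k\in J$, and let $e_j,e_k$ be the corresponding unit vectors. Replacing $w$ by $w-\alpha(a_k-a_j)$ and $u$ by $u+\alpha(e_k-e_j)$ preserves $Au+w$. It changes $\psi$ only by a constant, so

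$$
u^J\big(w-\alpha(a_k-a_j)\big)=u^J(w)+\alpha(e_k-e_j). \tag{3.1}
$$

Write $u^{J_p}_{k_p}(w)=c_p+y_p^Tw$ and $b_p=a_{k_p}-a_{k_0}$. By (3.1), $y_p^Tb_p=-1$ and $y_p^Tb_i=0$ for $1\le i<p$. Thus, for $Y=[y_1,\dots,y_r]$ and $B=[b_1,\dots,b_r]$, the matrix $Y^TB$ is triangular with determinant $\pm1$.

In particular $Y$ has rank $r$. Write $Y=UR$, where $U$ has $r$ orthonormal columns and $R$ is square. Hadamard's inequality gives

$$
1=|\det R|\,|\det U^TB|\le|\det R|\,D^r.
$$

If the size is at most $\varepsilon$, then $R^TU^Tw$ lies in a fixed cube of side $2\varepsilon$. So $U^Tw$ lies in a fixed set of volume at most $(2\varepsilon D)^r$, and its density is at most $\sigma^{-r}$. □

There are too many chains for a direct union bound. Let $\mathcal F_r$ consist of those chains of length $r$ which can be written as

$$
J_p=S_p\cup\{k_0,\dots,k_p\}\cup X_p,\qquad p=1,\dots,r,
$$

where

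$$
S_1\supset\dots\supset S_r,\quad |S_1|\le n,\quad X_p\subset M\setminus\{k_0\},\quad |X_p|\le\max(r-1-p,0).
$$

The nested sets can be chosen in $\sum_{j\le n}\binom mjr^j\le m^n\sum_jr^j/j!\le3^rm^n$ ways. There are at most $m^{r+1}$ choices for the indices, and at most $m^{(r-1)(r-2)/2}$ for the sets $X_p$ together. Hence

$$
|\mathcal F_r|\le3^r\,m^{\,n+2+r(r-1)/2}. \tag{3.2}
$$

Let $\xi_r(w)$ be the least size of a chain in $\mathcal F_r$, with $\xi_r=\infty$ if the family is empty.

**Lemma 3.2.** *Among any $L=(n+1)m^r+1$ consecutive steps of any run, there is one with $\theta_t\ge\xi_r(w)$.*

Proof. Renumber the steps as $1,\dots,L$. Put

$$
O_t=I_0\cap\dots\cap I_t,\qquad N_t=I_t\setminus O_t.
$$

Thus $N_t$ consists of the members of $I_t$ which have entered at least once in steps $1,\dots,t$. We have $N_0=\emptyset$ and $|N_t|\le|N_{t-1}|+1$. For $t\ge1$ the set $N_t$ is nonempty, so $|O_t|\le n$. Being nested, these sets $O_t$ take at most $n+1$ values.

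There are at most $m^r$ nonempty subsets of $M$ with at most $r$ elements. Since $I_1,\dots,I_L$ are distinct, there is a first time $\tau\le L$ with $|N_\tau|=r+1$.

Order the members $k_0,\dots,k_r$ of $N_\tau$ by the times $\tau_0<\dots<\tau_r=\tau$ of their *last* entry up to step $\tau$. The index $k_i$ stays active from $\tau_i$ to $\tau$, so $k_0,\dots,k_p\in N_{\tau_p}$. Define

$$
J_p=I_{\tau_p},\qquad S_p=O_{\tau_p},\qquad X_p=N_{\tau_p}\setminus\{k_0,\dots,k_p\}.
$$

Then $X_r$ is empty, and $|X_p|\le r-1-p$ for $p<r$ by the minimality of $\tau$. We have obtained a chain in $\mathcal F_r$. Its size is $\max_{1\le p\le r}\theta_{\tau_p}$, which is therefore at least $\xi_r(w)$. □

## 4. NUMBER OF STEPS OF THE DUAL METHOD

Let $T(w)$ be the greatest length of a run for problem (1.1). The starting set and all choices allowed by Definition 2.1 may thus depend on $w$. A run of length $T$ contains at most $T+n$ deletions, so it suffices to count major steps.

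**Theorem 4.1.** *Let $G$ be symmetric positive definite, let $f\in\mathbb R^m$, and let $a_1,\dots,a_m\in\mathbb R^n$, $m\ge2$, have diameter at most $D$. Suppose these data are fixed and $w$ is $\sigma$-diffuse. Then, with $\rho=1+D/\sigma$ and an absolute constant $C$,*

$$
\mathbb E\,T(w)\le C\,n^2\,m^{\sqrt{6n}+3}\,\rho\ln(m\rho). \tag{4.1}
$$

*In particular, (4.1) bounds the expected number of major steps in which Algorithm 4.1 of [14] finds the exact solution of (1.1).*

Proof. For $n\le6$ it suffices to use $T(w)\le m^{n+1}$. Let $n\ge7$ and $r=\lceil\sqrt{2n/3}\,\rceil\ge3$.

Let $\delta(w)\le1$ be the minimum of $|u^I_k(w)|$ over all independent $I$ and all $k\in I$. There are at most $m^{n+1}$ such pairs. Singletons contribute the value 1, and every other pair gives a chain of length one. By Lemma 3.1,

$$
\mathbb P(\delta\le\varepsilon)\le2\rho\,m^{n+1}\varepsilon.
$$

Hence $\delta>0$ almost surely, and $Z=\ln(4m/\delta)$ exceeds $\ln(8\rho m^{n+2})+x$ with probability at most $\exp(-x)$. It follows that

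$$
(\mathbb EZ^2)^{1/2}\le\ln(8\rho m^{n+2})+\sqrt2=O(n\ln(m\rho)). \tag{4.2}
$$

Lemma 3.1 and (3.2) give

$$
\mathbb P(\xi_r\le\varepsilon)\le(\Lambda\varepsilon)^r,\qquad\Lambda=6\rho\,m^{(n+2)/r+(r-1)/2}.
$$

Since $r\ge3$,

$$
\mathbb E\,\xi_r^{-2}\le\Lambda^2\Big(1+\int_1^\infty x^{-r/2}\,dx\Big)\le3\Lambda^2. \tag{4.3}
$$

Divide a run into blocks of $L=(n+1)m^r+1$ steps. By Lemma 3.2, each complete block contributes at least $\xi_r$ to the sum (2.2). Therefore

$$
T(w)\le L\,(1+160\,mZ/\xi_r).
$$

The Cauchy–Schwarz inequality, (4.2) and (4.3) now yield $\mathbb E\,T=O(n^2m^\kappa\rho\ln(m\rho))$, where

$$
\kappa=\frac{3r}2+\frac nr+\frac2r+\frac12\le2\sqrt{\frac{3n}2}+\frac32+\frac23+\frac12<\sqrt{6n}+3.\qquad\square
$$

The theorem also applies when $w$ is drawn deliberately for a given unperturbed subproblem. The computed $s$ and $u$, with $z$ replaced by $z-w^Ts$, satisfy the feasibility and complementarity conditions of that subproblem exactly. The only residual in its Kuhn–Tucker conditions is $Gs+Au=-w$.

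Since (4.1) is uniform in $G$, we may let $G$ tend to zero. This leads to the linear program

$$
\text{maximize } f^Tu\quad\text{subject to}\quad Au=-w,\quad e^Tu=1,\quad u\ge0. \tag{4.4}
$$

Assume that the $a_i$ affinely span $\mathbb R^n$. The bases of (4.4) are then the independent sets with $n+1$ elements. We call a basis *positive* if all its basic variables are positive. Dantzig's rule inserts a column of greatest reduced profit.

**Lemma 4.1.** *Let $I$ and $I'=(I\setminus\{j\})\cup\{k\}$ be positive bases of (4.4), and let $k$ have positive reduced profit at $I$. For $G=\varepsilon\,\mathrm{Id}$ and all sufficiently small $\varepsilon>0$, the set $I$ is basic, $-v(u^I)$ is its vector of reduced profits, and the major step inserting $k$ leads to $I'$.*

Proof. The equations $l_i(s)=z$, $i\in I$, determine $(s,z)$ independently of $\varepsilon$, and the numbers $l_i(s)-z$ are the reduced profits. Since $Au^I+w=-\varepsilon s$, the vector $u^I$ tends to the basic solution of (4.4) as $\varepsilon\to0$. The same holds for $I'$.

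We have $c(I)=0$, so the first move follows the simplex edge direction with $\nu$ constant. As $I'$ is positive, $j$ is the unique minimizer in the ratio test of (4.4). For small $\varepsilon$ the first move therefore deletes $j$ and leaves the other multipliers positive. The second move is directed towards $u^{I'}$, which is positive on $I'$, and reaches it without a deletion. □

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that the $a_i$ affinely span $\mathbb R^n$. Then (4.1) also bounds the expected greatest number of pivots of Dantzig's rule on (4.4), over all feasible starting bases (zero if there is none).*

Proof. Almost surely every feasible basis is positive. By Lemma 4.1, every path of Dantzig's rule is then a run for $G=\mathrm{Id}/j$ and all large $j$. Apply Fatou's lemma to (4.1). □

## 5. CONSTRUCTION OF LONG RUNS

We now construct data for which the method itself cancels the randomness in about $\sqrt n$ coordinates, by a procedure resembling nonrestoring division. It then runs a binary counter in those coordinates. We first describe the linear program (4.4), writing $b=-w$.

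Fix $q\ge1$. There are $q$ *main rows*, with unit vectors $e_k$, and $N=q(10q+1)$ *auxiliary rows*, with unit vectors $e'_g$. Thus $n=10q^2+2q$. Each auxiliary row $g$ belongs to a main row $k(g)$ and has a coefficient $\eta_g\le1/8$. The main row $k$ owns $10q+1$ consecutive auxiliary rows. The first $10q$ are *search rows*, with coefficients $\frac18(\frac34)^i$, $i=0,\dots,10q-1$. The last is a *closing row*, with coefficient $\zeta_k=16^{k-q}/8$. Put

$$
\gamma=1+1/q,\qquad C_k=\gamma^{q+1-k},\qquad F_g=10(N+1-g),
$$

so that $3>C_1>\dots>C_q>1$.

The columns are listed in the table. Every basis considered below contains the null column. Its prices $\pi_k,\pi'_g$ are determined by requiring the basic columns to have reduced profit zero. We use the convention $\pi_{q+1}=1$.

| Column | Vector $a_i$ | Profit $f_i$ | Reduced profit |
|---|---|---|---|
| null | $0$ | $0$ | $0$ |
| $p_k^\pm$ | $\pm e_k$ | $-C_k$ | $-C_k\mp\pi_k$ |
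| $y_k^\pm$, $k<q$ | $(e_k\pm\gamma e_{k+1})/4$ | $0$ | $-(\pi_k\pm\gamma\pi_{k+1})/4$ |
| $y_q^\pm$ | $e_q/4$ | $\mp\gamma/4$ | $-(\pi_q\pm\gamma\pi_{q+1})/4$ |
| $t_g$ | $e'_g$ | $0$ | $-\pi'_g$ |
| $x_g^\pm$ | $(e'_g\pm\eta_ge_{k(g)})/2$ | $F_g/2$ | $(F_g-\pi'_g\mp\eta_g\pi_{k(g)})/2$ |

For closing rows the column $x_g^+$ is omitted. This gives $m=3n+1$ vectors of diameter at most 2.

If $x_g^\tau$ is basic, then $\pi'_g=F_g-\tau\eta_g\pi_{k(g)}$. In that case

$$
\text{the reduced profits of } t_g \text{ and } x_g^\pm \text{ are at most } |\pi_{k(g)}|/8. \tag{5.1}
$$

Let $\beta=1/(4n)$, and suppose that the main and auxiliary components of $b$ satisfy

$$
0<b_k<\beta/4,\qquad\beta<b'_g<3\beta/2. \tag{5.2}
$$

Define residuals by starting with $R_k=b_k$ and performing, for $g=1,\dots,N$, the update

$$
R_{k(g)}:=R_{k(g)}-\tau_g\eta_gb'_g. \tag{5.3}
$$

Here $\tau_g=\operatorname{sign}R_{k(g)}$ for a search row and $\tau_g=-1$ for a closing row. Outside finitely many hyperplanes in the space of $b$, no residual ever vanishes. We call $b$ *admissible* if it satisfies (5.2) and avoids these hyperplanes.

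If $|R_k|\le2\eta\beta$ before a search row with coefficient $\eta$, then afterwards $|R_k|\le\frac32\eta\beta=2(\frac34\eta)\beta$. This hypothesis holds initially. As $(3/4)^{10}<1/16$, the search rows leave $|R_k|\le16^{-q}\beta/4<\zeta_k\beta/2$. The final residuals therefore satisfy

$$
\zeta_k\beta/2<R_k<2\zeta_k\beta, \tag{5.4}
$$

and $|R_k|\le\beta/4$ throughout.

In every basis below, the $n$ variables other than the null variable are at most $3\beta$, so the null variable is at least $1/4$. We also use the fact that if two positive bases differ in one column, the pivot inserting that column leads from one to the other.

For $g=1,\dots,N+1$, let $B_g$ consist of the null column, the $x_h^{\tau_h}$ with $h<g$, the $t_h$ with $h\ge g$, and the $p_k^{\operatorname{sign}R_k}$, where the residuals are taken after $g-1$ updates. The variables of the last three kinds equal $2b'_h$, $b'_h$ and $|R_k|$. Thus $B_g$ is a positive basis.

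**Lemma 5.1.** *For admissible $b$ and $g\le N$, Dantzig's rule leads from $B_g$ to $B_{g+1}$ through positive bases, with no ties.*

Proof. At $B_g$ we have $\pi_k=-C_k\operatorname{sign}R_k$, and $\pi'_h=0$ for $h\ge g$. The reduced profits of the $p$-columns are nonpositive, and those of the $y$-columns are below $3/2$. For auxiliary rows $h<g$ they are below $3/8$ by (5.1). For $h\ge g$, the reduced profit of $x_h^\pm$ is

$$
\tfrac12\big(F_h\pm\eta_hC_{k(h)}\operatorname{sign}R_{k(h)}\big),
$$

which is within $3/16$ of $5(N+1-h)$. Hence $x_g^{\tau_g}$ enters. If (5.3) preserves the sign of the residual, the pivot leads to $B_{g+1}$.

Otherwise write $k=k(g)$ and $\tau=\tau_g$. Before the update we have $\tau=\operatorname{sign}R_k$ and $|R_k|<\eta_gb'_g$. Replacing $p_k^\tau$ by $x_g^\tau$ gives a positive basis, in which $x_g^\tau$ has the value $2|R_k|/\eta_g$ and $t_g$ has the value $b'_g-|R_k|/\eta_g$. This is therefore the next basis.

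In it $\pi'_g=0$, so $\pi_k=\tau P$ with $P=F_g/\eta_g\ge8F_g\ge80$. The other main prices are unchanged. The column $p_k^{-\tau}$ has reduced profit $P-C_k>P-3$. The reduced profits of the other $p$-columns are nonpositive, and those of the $y$-columns are at most $(2P+3)/4$. For auxiliary rows $h\le g$ they are at most $P/8$ by (5.1), and for $h>g$ they are at most $(F_h+P/8)/2\le P/8$. Thus $p_k^{-\tau}$ enters and replaces $t_g$, giving $B_{g+1}$. □

**Lemma 5.2.** *For admissible $b$, Dantzig's rule started at $B_{N+1}$ makes at least $2^q-1$ pivots. These first $2^q-1$ pivots lead through positive bases and involve no ties.*

Proof. Consider the bases consisting of the null column, all $x_g^{\tau_g}$, and one of $p_k^+,y_k^+,y_k^-$ for each $k$. By (5.4), $B_{N+1}$ is the one containing every $p_k^+$.

Let $V_k$ be the contribution to row $k$ of the column chosen for $k$. Then $V_1=R_1$ and $|V_k-R_k|\le2|V_{k-1}|$. Using (5.4) and $\zeta_k=16\zeta_{k-1}$, we obtain $0<V_k<3\zeta_k\beta$ by induction. The corresponding variable is $V_k$ or $4V_k$, so all these bases are positive.

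If $p_k^+$ is basic then $\pi_k=-C_k$, and if $y_k^\pm$ is basic then $\pi_k=\mp\gamma\pi_{k+1}$. Thus $|\pi_k|=\gamma|\pi_{k+1}|=C_k$ for all $k$. The $p$-columns have nonpositive reduced profits, and the auxiliary columns have reduced profits below $3/8$ by (5.1). The two columns $y_k^\pm$ have reduced profits $0$ and $-\pi_k/2$ in some order.

Suppose some main price is negative, and let $k$ be the least index with $\pi_k<0$. The unique greatest reduced profit is $C_k/2>1/2$, attained by one of $y_k^\pm$. This column replaces the one chosen for $k$, and $\pi_k$ becomes positive. The prices with larger indices do not change. The rows $i<k$ had positive prices and hence hold $y$-columns, so all their prices change sign.

Each pivot therefore decreases the integer $\sum_{k:\,\pi_k<0}2^{k-1}$ by exactly one. Its value at $B_{N+1}$ is $2^q-1$. □

**Theorem 5.1.** *Let $q\ge1$, $n=10q^2+2q$, $m=3n+1$ and $\sigma=1/(320\,n^{3/2})$, and let $w$ be Gaussian with mean zero and covariance $\sigma^2\mathrm{Id}$. There are a vector $f$, vectors $a_i$ of diameter at most 2 and a starting index, all independent of $w$, such that Algorithm 4.1 of [14] applied to (1.1) with $G=\mathrm{Id}$ makes at least $2^q\ge2^{\sqrt{n/12}}$ major steps with probability at least $0.9$.*

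Proof. First fix an admissible $b$, take the data above with $G=\varepsilon\,\mathrm{Id}$, and start from the null column. We claim that for small $\varepsilon$ the first $n$ steps lead to $B_1$, which consists of the null column and all unit vectors.

Suppose $I$ consists of the null column and the unit vectors of a set $S$ of rows. The multipliers of these unit vectors tend to the corresponding components of $b$ as $\varepsilon\to0$, so $u^I$ is positive on $I$ for small $\varepsilon$. Moreover $\varepsilon s(u^I)$ tends to the vector $\tilde b$ obtained from $b$ by setting its components in $S$ to zero. Hence

$$
-\varepsilon v_i(u^I)=\varepsilon\big(f_i+a_i^Ts(u^I)\big)\longrightarrow a_i^T\tilde b.
$$

In every column other than the $e_k$ and $e'_g$, the positive entries sum to at most $3/4$. If $S$ does not contain all rows, the most violated constraint therefore belongs to the unit vector of a row outside $S$. The minimizer for the enlarged set is again positive, so this step makes no deletion. The claim follows.

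By Lemmas 5.1, 5.2 and 4.1, for every admissible $b$ and all sufficiently small $\varepsilon$ the algorithm makes at least $n+2^q-1\ge2^q$ major steps.

Now let $b$ be Gaussian with covariance $\sigma^2\mathrm{Id}$ and with mean $\bar b$ at the centre of the box (5.2). By Markov's inequality,

$$
\mathbb P\big(\|b-\bar b\|\ge\beta/8\big)\le64\,n\sigma^2/\beta^2=0.01.
$$

So $b$ is admissible with probability at least $0.99$. By Fatou's lemma, some fixed $\varepsilon>0$ gives at least $2^q$ steps with probability at least $0.9$.

Multiplying $\psi$ by $\varepsilon$ changes no step and replaces $(G,f)$ by $(\mathrm{Id},\varepsilon f)$. Finally, replacing $a_i$ by $a_i-\bar b$ and $w$ by $w+\bar b$ centres $w$ and changes neither the problem nor the diameter. □
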